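\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bK}{\bar{\mathcal{K}}}
\def\qed{\hfill\rule{.1in}{.1in}}

\begin{document}

\title{A Short Convergence Proof for a Distributed Least Squares Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Wang, Zhou, Mou and Corless that their distributed update drives all agents of a connected undirected network exponentially fast to one least squares solution of a set of linear equations. After a change of variables, the update is the implicit midpoint rule for a damped saddle-point flow. A single energy identity then replaces the case-by-case spectral analysis of the original proof. The theorem is obtained in full, with no assumption on the rank of the equations.
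\end{abstract}

\section{Introduction}

Linear equations that are spread over a multi-agent network can be solved by communication between neighbors alone, provided they are consistent \cite{MLM}. For inconsistent equations one looks for a least squares solution. In continuous time this can be done with saddle-point flows \cite{GC,LLAS}. The discrete-time solvers in \cite{LLAS,YGQYW} need a step size below a threshold, and the one in \cite{PA} avoids this by using proximal ADMM with multipliers on the edges. In the update of Wang, Zhou, Mou and Corless \cite{WZMC}, each agent couples its own next state to the current states of its neighbors. Their main theorem gives exponential convergence with gains that need not be small.

The proof in \cite{WZMC}, the only one we know, reduces the eigenvalue problem of the iteration matrix to a quadratic matrix polynomial. It gives separate arguments for real eigenvalues outside the unit circle, non-real ones outside it, the point $-1$, and non-real ones on the circle. A fifth argument excludes generalized eigenvectors at $1$. The closest later work is that of Aldana-L\'opez et al.\ \cite{AMNAS}, who use the same coupling with unit weights, a common gain, and gradients evaluated at midpoints. They prove asymptotic stability through a linear matrix inequality, assuming that every local cost is strongly convex. Their result does not cover the theorem of \cite{WZMC}, where even the total cost may have many minimizers.

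The contribution of this paper is a proof in which the five arguments of \cite{WZMC} are replaced by one identity and its case of equality. Neither the matrix polynomial nor a matrix inequality test is needed. We shift the multiplier by means of the signless Laplacian before forming a quadratic Lyapunov function; to our knowledge this device is due to \cite{AMNAS}. That a midpoint step of a dissipative linear system does not increase energy is classical \cite{Kellogg}, and the plan of combining such a bound with the exclusion of eigenvalues on the unit circle is familiar from splitting methods for saddle-point problems \cite{BG}. What we add is that the update of \cite{WZMC} has exactly this midpoint form, and that the hypotheses made there supply the required damping without strong convexity.

Sections 2 and 3 recall the problem and the update. Section 4 states the theorem, with a corollary that identifies all gains it allows. Section 5 proves the theorem, Section 6 works through an example, and Section 7 concludes. The Appendix carries out the change of variables and proves the corollary.

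\smallskip
\noindent\emph{Notation}: A prime denotes the transpose, conjugated in the case of complex vectors. We write ${\bf 1}_m$ for the all-ones vector in $\mathbb{R}^m$ and $\otimes$ for the Kronecker product. For symmetric $M$, the relations $M>0$ and $M\ge0$ stand for positive definiteness and semi-definiteness. We often use that if $M\ge 0$ and $u'Mu=0$, then $Mu=0$. The symbols $\col\{\cdot\}$ and $\diag\{\cdot\}$ arrange blocks in a column and along a diagonal.

\section{Problem Formulation}

There are $m$ agents, and agent $i$ holds $A_i\in\mathbb{R}^{n_i\times n}$ and $b_i\in\mathbb{R}^{n_i}$. Put
\[
A=\col\{A_1,\dots,A_m\},\qquad \bar A=\diag\{A_1,\dots,A_m\},\qquad b=\col\{b_1,\dots,b_m\}.
\]
A \emph{least squares solution} of $Ax=b$ is a minimizer of $|Ax-b|_2^2$. Such vectors always exist, and they are the solutions $x^*$ of
\begin{equation}\label{normal}
A'Ax^*=A'b .
\end{equation}
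The agents are the nodes of a fixed, connected, undirected graph $\mathbb{G}$ with a self-arc at every node, and $\mathcal{N}_i$ is the set of neighbors of $i$. Each agent keeps an estimate $x_i(t)\in\mathbb{R}^n$, $t=0,1,\dots$. The \textbf{problem} is to make all estimates converge exponentially fast to one least squares solution $x^*$, in the sense that $|x_i(t)-x^*|_2\le\gamma\rho^t$ for some $\gamma>0$ and $0<\rho<1$.

\section{The Distributed Discrete-Time Update}

Let $W=[w_{ij}]$ be symmetric, with $w_{ij}>0$ for $j\in\mathcal{N}_i$ and $w_{ij}=0$ otherwise. Define
\[
d_i=\sum_{j=1}^m w_{ij},\qquad D=\diag\{d_1,\dots,d_m\},\qquad L=D-W,\qquad P=\tfrac12(D+W).
\]
For $y\in\mathbb{R}^m$,
\begin{equation}\label{forms}
y'(D\pm W)y=\frac12\sum_{i,j}w_{ij}(y_i\pm y_j)^2 .
\end{equation}
Hence $P\ge0$ and $L\ge0$, and by connectivity $\ker L$ is spanned by ${\bf 1}_m$.

In the update of \cite{WZMC}, agent $i$ also keeps a multiplier $z_i(t)\in\mathbb{R}^n$. Given $c\ge0$, $\bar c>0$ and gains $\kappa_i>0$, the new states are defined by
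\begin{align}
x_i(t+1)&=x_i(t)-\bar c\kappa_iA_i'\,[A_ix_i(t+1)-b_i]
-\kappa_i\sum_{j\in\mathcal{N}_i}w_{ij}[z_i(t+1)-z_j(t)]\nonumber\\
&\qquad\quad-c\kappa_i\sum_{j\in\mathcal{N}_i}w_{ij}[x_i(t+1)-x_j(t)],\label{upx}\\
z_i(t+1)&=z_i(t)+\kappa_i\sum_{j\in\mathcal{N}_i}w_{ij}[x_i(t+1)-x_j(t)].\label{upz}
\end{align}
These are linear equations for $\col\{x_i(t+1),z_i(t+1)\}$ with coefficient matrix
\[
\begin{bmatrix}(1+c\kappa_id_i)I_n+\bar c\kappa_iA_i'A_i&\kappa_id_iI_n\\-\kappa_id_iI_n&I_n\end{bmatrix}.
\]
This matrix is invertible because its symmetric part is positive definite. Inverting it gives the explicit form of the update, equation (20) of \cite{WZMC}.

\section{Main Result}

Let $\K=\diag\{\kappa_1,\dots,\kappa_m\}$, and let $\bar W,\bar D,\bar L,\bar P,\bK$ stand for $W\otimes I_n,\dots,\K\otimes I_n$. The following is Theorem 1 of \cite{WZMC}.

\begin{theorem}\label{main}
Let $\mathbb{G}$ and $W$ be as above, let $\bar c,\kappa_1,\dots,\kappa_m>0$ and $c\ge0$, and assume
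\begin{equation}\label{gain}
D\K D-W\K W\ge0 .
\end{equation}
Assume further that $c>0$ in the event that some vector $\bm u$ satisfies
\begin{equation}\label{except}
\bar A\bm u=0,\qquad(\bar D\bK\bar D-\bar W\bK\bar W)\bm u=0,\qquad\bar L\bm u\ne0 .
\end{equation}
Then, from any initial state of \eqref{upx}--\eqref{upz}, the estimates $x_1(t),\dots,x_m(t)$ converge exponentially fast to a common least squares solution of $Ax=b$.
\end{theorem}

It is shown in \cite{WZMC} that the gains $\kappa_i=1/d_i$ meet these hypotheses. Up to a common factor they are the only ones.

\begin{corollary}\label{cor}
Positive gains satisfy \eqref{gain} if and only if $\kappa_i=\alpha/d_i$ for all $i$ and some $\alpha>0$. For these gains \eqref{except} has no solution, so the conclusion of Theorem \ref{main} holds for all $c\ge0$ and $\bar c>0$.
\end{corollary}

The corollary is proved in the Appendix and is not used in the proof of the theorem.

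\section{Proof of Theorem \ref{main}}

For any sequence $\bm y(t)$, abbreviate
\[
\bm y=\bm y(t),\qquad \bm y_+=\bm y(t+1),\qquad\Delta\bm y=\bm y_+-\bm y,\qquad\hat{\bm y}=\tfrac12(\bm y_++\bm y).
\]
With $\bm x=\col\{x_1,\dots,x_m\}$, $\bm z=\col\{z_1,\dots,z_m\}$ and $H=\bar c\bar A'\bar A$, the update reads
\begin{align}
\bK^{-1}\Delta\bm x+H\bm x_++c(\bar D\bm x_+-\bar W\bm x)+(\bar D\bm z_+-\bar W\bm z)&=\bar c\bar A'b,\label{vx}\\
\Delta\bm z&=\bK(\bar D\bm x_+-\bar W\bm x).\label{vz}
\end{align}
Its equilibria are the solutions of $\bar L\bm x=0$ and $\bar L\bm z=\bar c\bar A'b-H\bm x$. The first equation says that $\bm x={\bf 1}_m\otimes x^*$ for some $x^*$. Since $\bar L$ is symmetric, the second can be solved for $\bm z$ exactly when the $m$ blocks of its right side sum to zero, which is \eqref{normal}. Thus an equilibrium $(\bm x^e,\bm z^e)$ exists, and at every equilibrium the agents agree on a least squares solution. The limit of a convergent trajectory is an equilibrium, so it suffices to show that every trajectory converges exponentially fast.

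We measure the deviation from $(\bm x^e,\bm z^e)$ in the coordinates
\begin{equation}\label{shift}
\bm u=\bm x-\bm x^e,\qquad\bm p=\bm z-\bm z^e-\bK\bar P\bm u,\qquad\bm e=\col\{\bm u,\bm p\}.
\end{equation}
This change of variables is invertible, and it turns the update into $\bm e_+=Q\bm e$ for a real matrix $Q$. The next lemma, proved in the Appendix by substitution, says that $Q$ is one midpoint step for the flow $M\dot{\bm u}=-C\bm u-\bar L\bm p$, $\bK^{-1}\dot{\bm p}=\bar L\bm u$.

\begin{lemma}\label{mid}
Under the hypotheses of Theorem \ref{main}, there are real symmetric matrices $M>0$ and $C\ge0$, with $\ker C\subseteq\ker\bar L$, such that $\bm e_+=Q\bm e$ implies
\begin{equation}\label{midpoint}
M\Delta\bm u=-C\hat{\bm u}-\bar L\hat{\bm p},\qquad\bK^{-1}\Delta\bm p=\bar L\hat{\bm u}.
\end{equation}
\end{lemma}

All matrices here are real, so the lemma applies to complex vectors as well. Consider the positive definite form $V(\bm e)=\bm u'M\bm u+\bm p'\bK^{-1}\bm p$. By \eqref{midpoint},
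\begin{equation}\label{energy}
V(Q\bm e)-V(\bm e)=2\operatorname{Re}\bigl(\hat{\bm u}'M\Delta\bm u+\hat{\bm p}'\bK^{-1}\Delta\bm p\bigr)=-2\hat{\bm u}'C\hat{\bm u}\le0,
\end{equation}
because $\hat{\bm p}'\bar L\hat{\bm u}$ and $\hat{\bm u}'\bar L\hat{\bm p}$ have the same real part. Hence the powers of $Q$ are bounded.

Suppose that $Q\bm e=\lambda\bm e$ with $|\lambda|=1$ and $\lambda\ne1$. Then equality holds in \eqref{energy}, so $C\hat{\bm u}=0$ and therefore $\bar L\hat{\bm u}=0$. The second equation of \eqref{midpoint} gives $(\lambda-1)\bm p=0$, so $\bm p=\hat{\bm p}=0$. The first then gives $(\lambda-1)M\bm u=0$, so $\bm e=0$. Thus $Q$ has no eigenvalue on the unit circle other than $1$.

A Jordan block with bounded powers either has its eigenvalue inside the unit circle, or has size one and its eigenvalue on the circle. So every Jordan block of $Q$ either has exponentially decaying powers or equals $[1]$. Therefore $\bm e(t)=Q^t\bm e(0)$ converges exponentially fast, and by \eqref{shift} so do $\bm x(t)$ and $\bm z(t)$. \qed

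\section{Example}

The identity \eqref{energy} can be followed by hand for two agents holding the scalar equations $x=1$ and $x=-1$, whose least squares solution is $0$. Take all $w_{ij}=\frac12$, $\kappa_1=\kappa_2=1$, $c=0$ and $\bar c=2$, and put $\bm s=\col\{1,-1\}$. One equilibrium is $\bm x^e=0$, $\bm z^e=2\bm s$. From the zero initial state the update produces
\[
\bm x(t)=t\,2^{-t}\bm s,\qquad\bm z(t)=\bigl(2-(t+2)2^{-t}\bigr)\bm s .
\]
Here $\bar L\bm s=\bm s$ and $\bar P\bm s=\frac12\bm s$, and formulas \eqref{M}--\eqref{C} below give $M\bm s=\frac94\bm s$ and $C\bm s=3\bm s$. In the first step $(\bm u,\bm p)$ moves from $(0,-2\bm s)$ to $(\frac12\bm s,-\frac74\bm s)$. The estimates move away from the solution, yet $V$ falls from $8$ to $\frac{29}{4}$. The drop equals $2\hat{\bm u}'C\hat{\bm u}=\frac34$.

\section{Conclusion}

We have derived the convergence theorem of \cite{WZMC} from the energy identity of the implicit midpoint rule. Its two hypotheses have separate roles: the first makes the damping matrix $C$ positive semi-definite, and the second ensures that every undamped direction is a consensus direction. They are used for nothing else, so the proof applies to any positive gains for which the matrix \eqref{C} has these two properties. The argument relies on the symmetry of $W$ and does not address directed or time-varying networks.

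\section*{Appendix}

\subsection*{Proof of Lemma \ref{mid}}

The deviations $\bm u$ and $\bm v=\bm z-\bm z^e=\bm p+\bK\bar P\bm u$ satisfy \eqref{vx}--\eqref{vz} with $b=0$. For any sequence $\bm y$,
\[
\bm y_+=\hat{\bm y}+\tfrac12\Delta\bm y,\qquad\bar D\bm y_+-\bar W\bm y=\bar P\Delta\bm y+\bar L\hat{\bm y}.
\]
So \eqref{vz} becomes $\Delta\bm v=\bK(\bar P\Delta\bm u+\bar L\hat{\bm u})$, that is, $\Delta\bm p=\bK\bar L\hat{\bm u}$. This is the second equation of \eqref{midpoint}. Likewise \eqref{vx} becomes
\[
\bK^{-1}\Delta\bm u+H\bigl(\hat{\bm u}+\tfrac12\Delta\bm u\bigr)+c(\bar P\Delta\bm u+\bar L\hat{\bm u})
+\bar P\underbrace{\bK(\bar P\Delta\bm u+\bar L\hat{\bm u})}_{\Delta\bm v}+\bar L\underbrace{(\hat{\bm p}+\bK\bar P\hat{\bm u})}_{\hat{\bm v}}=0 .
\]
Since $P\K L+L\K P=D\K D-W\K W$, this is the first equation of \eqref{midpoint} with\footnote{Both matrices occur in the spectral analysis of \cite{WZMC}, where they are $\frac14M(-1)$ and $M_2-M_0$.}
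\begin{align}
M&=\bK^{-1}+\tfrac12H+c\bar P+\bar P\bK\bar P,\label{M}\\
C&=H+c\bar L+(\bar D\bK\bar D-\bar W\bK\bar W).\label{C}
\end{align}
Every summand is positive semi-definite, by \eqref{forms} and \eqref{gain}, and $\bK^{-1}>0$. Hence $M>0$ and $C\ge0$. If $C\bm u=0$, then each of the three summands of $C$ annihilates $\bm u$. Were $\bar L\bm u\ne0$, the vector $\bm u$ would satisfy \eqref{except}. Then $c>0$ by hypothesis, contradicting $c\bar L\bm u=0$. \qed

\subsection*{Proof of Corollary \ref{cor}}

Let $G=D\K D-W\K W$ and $d=D{\bf 1}_m=W{\bf 1}_m$. Then ${\bf 1}_m'G{\bf 1}_m=0$. If $G\ge0$, it follows that $0=G{\bf 1}_m=L\K d$. So $\K d=\alpha{\bf 1}_m$ for some $\alpha>0$, which means $\kappa_i=\alpha/d_i$.

Conversely, let $\K=\alpha D^{-1}$. Then $G=\alpha(D-\widetilde W)$ with $\widetilde W=WD^{-1}W$. The matrix $\widetilde W$ is symmetric, has non-negative entries, and satisfies $\widetilde W{\bf 1}_m=d$. For $j\in\mathcal{N}_i$ its $ij$ entry is at least $w_{ii}w_{ij}/d_i>0$. Applying \eqref{forms} with $\widetilde W$ in place of $W$ shows that $G\ge0$ and that $\ker G$ is spanned by ${\bf 1}_m$. Hence $\ker(G\otimes I_n)=\ker\bar L$, so \eqref{except} has no solution and Theorem \ref{main} applies for every $c\ge0$. \qed

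\end{document}
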